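# Greed Meets the Grandparents: Counting Local Optima in High-Order Dependency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2014) connect the success of greedy non-projective parsing to the number of local optima. They prove that a first-order score on $n$ words has at most $2^{n-1}$, and they hypothesize that high-order scores behave similarly. We study the worst-case number of strict local optima for scores over ancestor chains of fixed length $r\ge2$: a) under single head changes the maximum is $n^{(1-1/r)n}2^{\pm O(n)}$, or about $n^{n/2}$ for grandparent scores; b) when $k$ heads may change at once, we find the exact exponent among trees of depth $n^{o(1)}$, which for grandparent scores is $1/2$ for $k\le5$ and $\frac13+\frac1{3\lfloor k/2\rfloor}$ for every larger fixed $k$; c) the lower bounds hold even when the first-order part of the score has a single local optimum, which is also the best tree overall. For trees of unrestricted depth, our bounds match for small and for large $k$ and leave a gap in between.

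## 1 Introduction

Hill-climbing with random restarts is a simple and accurate decoder for high-order dependency parsing (Zhang et al., 2014). The proposed explanation is that scoring functions have few local optima. For first-order scores this has a worst-case basis: at most $2^{n-1}$ of the $(n+1)^{n-1}$ trees can be locally optimal. However, first-order parsing is solvable exactly in polynomial time. The models that need hill-climbing are the high-order ones, which that theorem does not cover.

In this paper, we count local optima for scores over *ancestor chains*: a word, its head, its grandparent, and so on for $r$ arcs. The exponential bound fails as soon as $r=2$. The correct count is $n^{(1-1/r)n}$, up to an exponential factor. If pruning leaves $K$ candidate heads per word, it is $K^{(1-1/r)n}$, with the same precision.

A natural remedy is to let the decoder change $k$ heads in one step. Its benefit turns out to be limited. For grandparent scores, changing five heads gives the same exponent as changing one. Among shallow trees, of depth $n^{o(1)}$, the exponent first drops at six heads, from $1/2$ to $4/9$, and then descends in steps towards $1/3$. Even moves that change $n^{2/3}$ heads can leave $n^{(1/3-o(1))n}$ local optima, and at that move size the exponent $1/3$ is tight with no restriction on depth.

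Zhang et al. expect high-order landscapes to be benign for three reasons: most arcs are pruned, most heads can be predicted independently, and high-order features change few arcs of the best parse. Our examples show that these properties alone do not restore the first-order bound. The results concern worst-case counts, so they are consistent with the good performance observed with learned scores.

## 2 Related Work

**Greedy Inference in Parsing** Non-projective decoding is NP-hard with sibling or ancestor features (McDonald and Pereira, 2006; McDonald and Satta, 2007). Greedy decoders have been developed by McDonald and Pereira (2006), Zhang et al. (2014) and Tchernowitz et al. (2016). The closest result to ours is the first-order theorem of Zhang et al. We know of no earlier extension of it to high-order scores.

**Counting Local Optima** Manthey and van Rhijn (2024) bound the expected number of 2-optimal tours in random traveling salesman instances by $\sqrt{n!}\,2^{O(n)}$. Cibulka (2013) shows that the largest reverse-free set of permutations has size $n^{n/2+o(n)}$. His upper bound implies the case $m=2$ of our auxiliary Lemma 3.

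For general $m$ we use hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015). Applying containers to an evenly spread family of cycles follows Morris and Saxton (2016), and our classification of paths is adapted from Conlon et al. (2021). The case $r=2$ of Lemma 2 is a known bound on path vertex covers of trees (Brešar et al., 2011).

## 3 Method

### 3.1 Preliminaries

The words are $1,\dots,n$ and the root is $0$. A tree $y$ gives each word $v$ a head $y(v)$, without cycles. The root may have several children, and we set $y(0)=0$. The *chain* of $v$ is
$$c_y(v)=(v,\,y(v),\,y^2(v),\dots,y^r(v)).$$
An *order-$r$ score* is a function $S(y)=\sum_{v=1}^n\theta(c_y(v))$, where $\theta$ assigns arbitrary real weights to $(r+1)$-tuples. Order 1 is the arc-factored model. Order 2 allows both arc and grandparent features.

The *distance* between two trees is the number of words whose heads differ. A tree is a *$k$-optimum* if it scores strictly higher than every other tree within distance $k$. Strictness is needed even in the first-order theorem, since a constant score ties all trees.

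Throughout, $r\ge2$ is fixed, hidden constants may depend on $r$, and logarithms are binary.

### 3.2 Construction

Both of our lower bounds for ancestor chains use the following random score. Give each word a list of *candidate* heads, and call a tree a *candidate tree* if it respects the lists. *Accept* each $(r+1)$-tuple independently with probability $p\le1/2$, and set
$$S(y)=-\#\{v: y(v)\text{ is not a candidate}\}-\#\{v: c_y(v)\text{ is not accepted}\}.\tag{1}$$
This is an order-$r$ score.

A *witness family* for a candidate tree $y$ is a collection of nonempty sets of tuples with two properties:

- No set contains a chain of $y$.
- For every other candidate tree $y'$ within distance $k$ of $y$, some set consists entirely of chains of $y'$.

The *mass* of the family is the sum of $p^{|Z|}$ over its sets $Z$.

**Lemma 1** *Let $Y$ be a set of candidate trees, each having a witness family of mass at most $\mu$. For some outcome, at least $|Y|\,p^n4^{-\mu}$ trees of $Y$ are $k$-optima of score $0$.*

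*Proof.* Fix $y\in Y$. Its $n$ chains are all accepted with probability $p^n$. Independently of this, each witness $Z$ has a rejected tuple with probability $1-p^{|Z|}\ge4^{-p^{|Z|}}$. Decreasing events in a product space are positively correlated (Harris, 1960), so all witnesses have a rejected tuple with probability at least $4^{-\mu}$. When both things happen, $S(y)=0$ and every other tree within distance $k$ scores at most $-1$. Now sum over $y$ and take an outcome that attains at least the expectation. ∎

## 4 Analysis

### 4.1 Single Head Changes

We start with the moves used by Zhang et al. To include pruning, we allow the search space to be restricted to trees in which each word uses one of at most $K$ prescribed heads. The unpruned model has $K=n$.

**Theorem 1** *For $1\le K\le n$: (a) an order-$r$ score has at most $8^nK^{(1-1/r)n}$ 1-optima; (b) for some score and some lists of heads, there are at least $2^{-O(n)}K^{(1-1/r)n}$. For $K=n$, part (b) holds without pruning.*

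*Proof of (a).* Let $y$ be a 1-optimum. Group the words by depth modulo $r$, and let $F$ be a largest group. Record $F$, the heads of the words outside $F$, and the number of children of every word. The number of possible records is at most
$$2^n\,K^{(1-1/r)n}\binom{2n}{n}\le8^nK^{(1-1/r)n}.$$

We recover $y$ from its record from the bottom up, as in Prüfer decoding. The child counts identify an unprocessed word $v$ whose children, and hence all descendants, have been processed. If $v\notin F$, its head is recorded.

Suppose $v\in F$. Call a permitted head $h\ne v$ *eligible* if it is the root or is unprocessed, and none of $h,y(h),\dots,y^{r-2}(h)$ lies in $F$. The record suffices to test this, and for eligible $h$ it determines $(h,\dots,y^{r-1}(h))$. The true head is eligible, by the choice of $F$.

An eligible $h$ is not a descendant of $v$, so attaching $v$ to it gives a tree. This changes only chains that start in the known subtree of $v$, and we can compute all of those chains. Since $y$ is a 1-optimum, $y(v)$ is the unique eligible head that maximizes their total weight. Thus the record determines $y$. ∎

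*Proof of (b).* First let $K=n$. Give each word $v<r$ the single candidate $v+1$, and leave the other words unrestricted. Let $Y$ consist of the $(n-r)!$ paths that start with $1,2,\dots,r$ and pass through all words to the root. Take $p=\frac12n^{-1/r}$.

In a tree $y\in Y$, each movable word has at least $r-1$ words below it on the path. Changing its head therefore creates at least $r$ new chains. Use the set of new chains of each neighboring candidate tree as a witness. The mass is at most $n^2p^r\le n$. Lemma 1 gives
$$(n-r)!\,p^n4^{-n}=2^{-O(n)}n^{(1-1/r)n}$$
optima.

For general $K$, we may assume $K\ge2r$, since otherwise one optimum suffices. Split the words into blocks of sizes between $\lfloor K/2\rfloor$ and $K$, and prune all arcs between blocks. Apply the construction to each block, with a common root. The numbers of optima multiply. ∎

### 4.2 Larger Moves

Put $m=\lfloor k/2\rfloor$ and define
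$$\alpha_r(k)=1-\max\left\{\frac1r,\ \frac{2m-1}{(r+1)m}\right\},\qquad \Phi=\min\left\{n^{\alpha_r(k)},\ \frac nk\right\},$$
with $\alpha_r(1)=1-1/r$. Table 1 lists the first values.

| $k$ | 1–3 | 4–5 | 6–7 | 8–9 | 10–11 | limit |
|---|---|---|---|---|---|---|
| $r=2$ | 1/2 | 1/2 | 4/9 | 5/12 | 2/5 | 1/3 |
| $r=3$ | 2/3 | 5/8 | 7/12 | 9/16 | 11/20 | 1/2 |

Table 1: The exponent $\alpha_r(k)$.

**Theorem 2** *In the unpruned model, uniformly for $1\le k\le n$:*

*(a) some order-$r$ score has at least $\Phi^n(\log n)^{-O(n)}$ $k$-optima of depth at most $\lceil\log n\rceil$;*

*(b) if $d=n^{o(1)}$, every order-$r$ score has at most $\Phi^nn^{o(n)}$ $k$-optima of depth at most $d$;*

*(c) every order-$r$ score has at most $\min\{n^{1-1/r},n/k\}^n\,n^{o(n)}$ $k$-optima in total.*

Parts (a) and (b) match for every $k$, up to a factor $n^{o(n)}$. Parts (a) and (c) match when $k\le3$, when $r=2$ and $k\le5$, and when $k\ge n^{2/(r+1)}$.

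**The Lower Bound** We prove (a). There are too many trees within distance $k$ to use all their new chains as witnesses. We will instead extract from each move a part that contains few freely chosen heads.

Let $\ell=\lceil\log n\rceil$ and $W=\lfloor n/\ell\rfloor$. Form layers $V_1,\dots,V_\ell$ of $W$ words each, with these candidates:

- For $i<r$, a fixed bijection $V_i\to V_{i+1}$ gives each word of $V_i$ its only candidate.
- For $r\le i<\ell$, each word of $V_i$ has all of $V_{i+1}$ as candidates.
- Words in $V_\ell$, and any leftover words, have only the root.

Let $Y$ consist of the candidate trees that map each $V_i$, for $i<\ell$, bijectively onto $V_{i+1}$. Since $W(\ell-r)=n-O(n/\log n)$,
$$|Y|=(W!)^{\ell-r}\ge n^n(\log n)^{-O(n)}.$$
Put $\beta=1-\alpha_r(k)$ and $p=\min\{n^{-\beta},1/k\}/(4\ell)$, so that $np=\Phi/(4\ell)$. By Lemma 1, it suffices to give each $y\in Y$ a witness family of mass at most $3n$.

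The layered words of $y$ form $W$ disjoint paths, which we call *strands*. Let $y'$ be a candidate tree that differs from $y$ on a set $M$ of words, where $1\le|M|\le k$. Each word of $M$ has at least $r-1$ words below it on its strand. For $v\in M$, we use three terms:

- $v$ is a *source* if none of the $r-1$ words directly below it on its strand is in $M$.
- $v$ is a *sink* if none of $y'(v),\dots,y'^{\,r-1}(v)$ is in $M$.
- If $v$ is not a sink, its *successor* is the first of those words that is in $M$.

The successor lies on the strand of $y'(v)$. Every strand that meets $M$ contains a source, namely its lowest word in $M$.

If some source is also a sink, let $X$ consist of that one word. Otherwise, let $X$ consist of all sources and all their iterated successors. Suppose $X$ has $q$ sources and $s$ other words. The witness for $y'$ consists of the chains $c_{y'}(x)$ for which $x$ is in $X$ or is one of the $r-1$ words directly below a source in $X$.

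These are $rq+s$ distinct chains. Each contains a changed arc, so none is a chain of $y$. Moreover, the first changed arc in each chain belongs to a word of $X$, and every later changed arc belongs to the successor of the previous moved word. Hence the witness is determined by $y$, the set $X$, its sources, and the new heads on $X$.

In the first case there are at most $n^2$ witnesses, with total mass at most $n^2p^r\le n$.

In the second case, let $t$ be the number of sinks in $X$. Each source leads to exactly one sink, and no sink is a source. Thus $1\le t\le\min\{q,s\}$. Since $q+s\le k$, we also have $t\le m$.

To count witnesses with given $q,s,t$, choose the sources, then the other words of $X$ from the strands of the sources, then the sinks and their heads. The head of each remaining word lies in the next layer and on the strand of a source, so it has at most $q$ choices. The count is at most
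$$\binom nq\binom{q\ell}{s}2^s\,n^t\,q^{q+s-t}\le(e^2n)^q(2\ell)^s\,n^t\,k^{s-t},$$
where we used $\binom nq\le(en/q)^q$, $\binom{q\ell}s\le\ell^se^q$ and $q\le k$. The mass of these witnesses is therefore at most
$$(e^2np^r)^q\,(2\ell np)^t\,(2\ell kp)^{s-t}\le2^{-q-s}\,n^{(1-r\beta)q+(1-\beta)t}.$$
Because $r\beta\ge1$, $q\ge t$ and $(r+1)\beta\ge2-1/m$, the exponent of $n$ is at most
$$t\,(2-(r+1)\beta)\le t/m\le1.$$
Summing over $q\ge1$ and $s\ge t\ge1$ gives mass at most $2n$. This proves (a). ∎

**The Upper Bound for Shallow Trees** Theorem 1(a) omitted from the record a set of heads that do not interact. For (b) we omit more heads and let them interact in pairs. Call two words *linked* if one is an ancestor of the other at distance at most $r-1$.

**Lemma 2** *Every tree has a set $F$ of at least $2n/(r+1)$ words, each linked to at most one other word of $F$.*

*Proof.* Visit the words from the bottom up, skipping any that have been *blocked*. A word placed in $F$ is *open* until it is closed. At an unblocked word $v$, let $O$ be its set of open descendants.

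1. If $O$ is empty, put $v$ in $F$.
2. If $|O|=1$, put $v$ in $F$, close $v$ and $O$, and block the $r-1$ nearest ancestors of $v$.
3. If $|O|\ge2$, close $O$, and block $v$ and its $r-2$ nearest ancestors.

Every word outside $F$ is blocked. Rules 2 and 3 each close at least two words and block at most $r-1$. Hence $n-|F|\le(r-1)|F|/2$, which gives the size bound.

Once a word is closed, the blocking ensures that any ancestor later added to $F$ is at distance at least $r$ from it. So two linked words of $F$ must have been closed together by rule 2. No word is closed twice. ∎

Choosing the pairs will amount to choosing a matching. Call a perfect matching *$m$-optimal* if switching along any alternating cycle of length at most $2m$ strictly decreases its weight. We prove the following in the Appendix.

**Lemma 3** *For fixed $m\ge2$, a weighted bipartite graph with $N$ vertices per side has at most $N^{(1/m+o(1))N}$ $m$-optimal perfect matchings.*

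Fix $m\ge2$, and let $y$ be a $2m$-optimum of depth at most $d$. Take $F$ from Lemma 2. It consists of unlinked words and linked pairs. Let $B$ and $U$ be the sets of lower and upper words of the pairs. Record $F$, $B$, $U$, all depths, and the heads of the words outside $F$. For each value of $|F|$, there are at most $(4d)^nn^{n-|F|}$ records.

Let $\mathcal T$ be the set of all trees with the recorded depths and heads in which the links within $F$ are exactly a perfect matching of $B$ to ancestors in $U$. A *piece* is an unlinked word of $F$ with its head, or a linked pair with both heads, as it occurs in some tree of $\mathcal T$. Pieces have two useful properties.

*Any pieces that cover each word of $F$ exactly once give a tree of $\mathcal T$.* Every head has recorded depth one less than its modifier, so no cycle arises. For $v\in F$, the head of $v$ and the record determine the nearest linked ancestor of $v$ in $F$, if there is one. Thus the words of $F\setminus B$ have none, and for a word of $B$ it is the partner in its piece. A further linked ancestor would also be linked to that partner, which is impossible.

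*On $\mathcal T$, the score is a constant plus a sum of values of pieces.* The chain of $x$ depends on the heads of $x,y(x),\dots,y^{r-1}(x)$. The words in this list are pairwise linked, so those in $F$ belong to one piece. The record determines the first of them, if there is one, and the record and that piece determine the chain. Assign the weight of the chain to that piece, or to the constant if there is none.

Now join $b\in B$ to $u\in U$ whenever they form a piece, and weight the edge by the best value of such a piece. In a $2m$-optimum, every unlinked word and every pair uses its unique best piece. So the optimum is determined by its matching. That matching is $m$-optimal, since switching along a cycle of length at most $2m$ changes at most $2m$ heads.

By Lemma 3, each record belongs to at most $n^{|F|/(2m)+o(n)}$ optima. Since $d=n^{o(1)}$ and $|F|\ge2n/(r+1)$, the total is at most
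$$n^{\left(1-\frac{2m-1}{(r+1)m}+o(1)\right)n}.$$

With Theorem 1(a), this gives the bound $n^{(\alpha_r(k)+o(1))n}$ for every fixed $k$. The bound is uniform in $k$: if $k\ge2m_0$, then every $k$-optimum is a $2m_0$-optimum and $\alpha_r(2m_0)-\alpha_r(k)\le1/m_0$, and $m_0$ can be any constant. The remaining bound $(n/k)^nn^{o(n)}$ in (b) follows from (c). ∎

**The Upper Bound for All Trees** We prove (c). By Theorem 1(a), we need only the bound $(n/k)^nn^{o(n)}$. This is trivial for $k<\log n$, so assume $k\ge\log n$. Let $g=\lceil k/2\rceil$.

Partition a $k$-optimum $y$ as follows. While some node has at least $g$ remaining proper descendants, take a deepest such node $x$. Each remaining subtree rooted at a child of $x$ has at most $g$ words. Remove a union of these subtrees containing between $g$ and $2g-1\le k$ words. Call it a *block* with *portal* $x$. The words left at the end form a block with portal $0$. There are at most $3n/k$ blocks.

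Record the block of each word and, for each portal $x$, the tuple $(x,\dots,y^{r-1}(x))$. The number of records is at most
$$(3n/k)^n(n+1)^{3rn/k}=(n/k)^n2^{O(n)}.$$

Suppose distinct $k$-optima $y,y'$ share a record. Exchange their heads on a block where they differ, obtaining $z$ from $y$ and $z'$ from $y'$. Both are trees, because each word leads to its portal and each portal is the root or lies in a later block. Both retain all recorded arcs.

The chains starting in a block depend only on the heads in that block and on its portal tuple. Hence $S(z)+S(z')=S(y)+S(y')$. This contradicts $S(z)<S(y)$ and $S(z')<S(y')$. ∎

### 4.3 First-Order Dominance and Siblings

**First-Order Dominance** Our examples can be arranged so that independent head prediction already finds the best parse.

**Corollary 1** *In Theorems 1(b) and 2(a), the score can be taken to be $S_1+S_2$, where $S_1$ is first-order and $S_2$ has chain weights in $\{0,-1\}$, so that for some tree $y^*$:*

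- *each word's unique best head under $S_1$ is its head in $y^*$;*
- *$y^*$ is the only local optimum of $S_1$;*
- *$y^*$ is the unique global optimum of $S_1+S_2$.*

*Proof.* Let $y^*$ be one of the constructed optima. Let $S_2$ be the second term of (1). Let $S_1$ be the first term plus a bonus of $1/(2n)$ for each arc of $y^*$. The constructed optima beat their neighbors by at least $1$, and the bonuses total at most $1/2$, so all of these optima survive. The first and third claims are immediate.

For the second, take $y\ne y^*$. Among the words whose heads differ, choose $v$ closest to the root in $y^*$. The path from $y^*(v)$ to the root is the same in both trees and avoids $v$. Attaching $v$ to $y^*(v)$ is therefore a valid move, and it increases $S_1$. ∎

The first-order margins between candidates are small in this example. The corollary shows that agreement between the first-order and high-order parses is not enough to limit the number of local optima.

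**Siblings** The upper bounds depend on the restriction to ancestor chains. Arbitrary-sibling features, as in Martins et al. (2013), score a head together with any two of its modifiers. They raise the exponent to that of the whole search space. The argument adapts the pigeonhole construction of codes by Graham and Sloane (1980).

**Proposition 1** *If $k=n^{o(1)}$, some score with arc and arbitrary-sibling features has $n^{(1-o(1))n}$ $k$-optima.*

*Proof.* Call the first $q=\lfloor n/(k^2\log n)\rfloor$ words *hubs*. Their only candidate head is the root, and the candidates of every other word are the hubs. For each hub $h$ and $0\le i<k$, let $P_{h,i}(y)=\sum_{v:\,y(v)=h}v^i$.

The vector of these sums takes at most $(n^k+1)^{kq}\le4^n$ values. So some value $(b_{h,i})$ is shared by at least $q^{n-q}4^{-n}=n^{(1-o(1))n}$ candidate trees. Any two of them are at distance greater than $k$, because any $k$ of the vectors $(1,v,\dots,v^{k-1})$ are linearly independent.

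Score a tree by $-\sum_{h,i}(P_{h,i}(y)-b_{h,i})^2$, minus its number of non-candidate arcs. Expanding the squares gives only a constant, arc terms and sibling terms. The selected trees score $0$, and all other trees score less. ∎

## 5 Conclusions

The $2^{n-1}$ bound on local optima does not survive the addition of grandparent features. For order-$r$ ancestor scores, the worst-case count under single head changes is $n^{(1-1/r)n}2^{\pm O(n)}$. Among shallow trees, moves of fixed size $k$ reduce the exponent exactly to $\alpha_r(k)$, which always exceeds $(r-1)/(r+1)$.

We have not determined the exponent for deep trees and intermediate $k$. For grandparent scores and fixed $k\ge6$, it lies between $\alpha_2(k)$ and $1/2$. The obstacle is that recording all depths becomes too expensive, and without them an exchange of pieces can create a cycle.

## Appendix

We prove Lemma 3 using two results from the literature. For a hypergraph $H$, let $v(H)$ and $e(H)$ count its vertices and edges. Let $\Delta_a(H)$ be the largest number of edges that contain a given set of $a$ vertices. A vertex set is *independent* if it contains no edge.

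**Container lemma** (Balogh et al., 2018, Section 3). Let $H$ be a nonempty $j$-uniform hypergraph, and let $b,\rho$ be positive integers such that
$$\Delta_a(H)\le\left(\frac b{v(H)}\right)^{a-1}\frac{e(H)}\rho\qquad(1\le a\le j).$$
Then there is a map $f$ from vertex sets to vertex sets of size at most $v(H)-2^{-j(j+1)}\rho$ with the following property. Every independent set $I$ has a subset $T$ with $|T|\le(j-1)b$ and $I\subseteq f(T)$.

**Regular subgraphs** (Chakraborti et al., 2024, Theorem 1.5). There is a constant $C_0$ such that, for positive integers $D\le\nu/2$, every $\nu$-vertex graph of average degree at least $C_0D\log(\nu/D)$ has a $D$-regular subgraph.

Let $G$ be the weighted bipartite graph. Each cycle of length $2j\le2m$ splits into two matchings of $j$ edges. Call the lighter one *forbidden*, breaking ties arbitrarily. An $m$-optimal matching contains no forbidden set.

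Fix a small $\eta>0$ and let $N$ be large. Hidden constants may depend on $m$. Put
$$L=\left\lceil N^{\eta/(2(2m)^m)}\right\rceil,\qquad L_j=L^{(2m)^{j-1}},$$
so that $L_m\le N^{\eta/2}$.

**Claim.** *Let $R$ be a $D$-regular subgraph of $G$ with $D\ge N^{1/m+\eta/2}$. For some $2\le j\le m$, there is a nonempty $j$-uniform hypergraph $H$ on the edge set of $R$, whose edges are forbidden sets, such that*
$$\Delta_a(H)=O\!\left((DL)^{1-a}\,e(H)/v(H)\right)\qquad(1\le a\le j).\tag{2}$$

*Proof.* Let $R$ have $\nu\le2N$ vertices. We classify its paths by induction on length. Single edges are *light*. A path of length $j\ge2$ is *admissible* if all its proper subpaths of positive length are light. An admissible path is *light* if fewer than $L_j$ admissible paths of length $j$ join its ends, and *heavy* otherwise.

There are $\Omega(\nu D^m)$ paths of length $m$. At most $\nu^2L_m=o(\nu D^m)$ of them are light. Each of the others contains a heavy path, namely a minimal subpath that is not light. A path of length $j$ lies in $O(D^{m-j})$ paths of length $m$. So for some $2\le j\le m$, there are $\Omega(\nu D^j)$ heavy paths of length $j$.

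For each pair of ends, divide these heavy paths into *bundles* of size between $L_j$ and $2L_j$. A path shares an inner vertex with at most $j^2L_{j-1}^2=o(L_j)$ others in its bundle, because that vertex splits the other path into two light paths. Hence there are $\Omega(\nu D^jL_j)$ pairs of internally disjoint paths from a common bundle.

Each such pair forms a $2j$-cycle. Put its forbidden half in $H$. A half determines the vertex set of its cycle, so it arises from $O(1)$ pairs. Since $v(H)=\nu D/2$,
$$e(H)/v(H)=\Omega(D^{j-1}L_j).$$

An edge of $R$ lies in $O(D^{j-1})$ paths of length $j$, each with at most $2L_j$ partners. This gives (2) for $a=1$.

For $a\ge2$, fix $a$ edges of a half. Fix also their positions and orientations on the cycle relative to the two common ends of the paths, which we call *poles*. There are $O(1)$ ways to do this. The rest of the cycle consists of $a$ *gaps* with known ends. Each gap has an odd length $2g+1$. The values $g$ sum to $j-a$, so each satisfies $g\le j-2$. There are two kinds of gap.

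- **A gap containing neither path entirely.** It has at most one pole in its interior. With no such pole it is light, and there are at most $L_{j-1}$ choices. Otherwise the pole splits it into two light paths. The shorter has at most $D^g$ choices and determines the pole. The longer then has at most $L_{j-1}$ choices.
- **A gap containing an entire path.** There is at most one, and we fill it last. It has $2g+1-j\le g-1$ edges outside that path, which have at most $D^{g-1}$ choices. The other path is then known, and so is the bundle. This leaves at most $2L_j\le D$ choices.

Each gap thus has at most $D^gL_{j-1}$ fillings, so $\Delta_a(H)=O(D^{j-a}L_{j-1}^a)$. Since $L_{j-1}^aL^{a-1}\le L_{j-1}^{2m}=L_j$, this gives (2). ∎

*Proof of Lemma 3.* Let $\sigma$ be an $m$-optimal matching. We maintain an edge set $C\supseteq\sigma$, initially all edges of $G$, and shrink it while $|C|>N^{1+1/m+\eta}$.

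In each round, $C$ contains a $D$-regular subgraph $R$ with $D=\Omega(|C|/(N\log N))$, and so $D\ge N^{1/m+\eta/2}$. Choose $R$, and the hypergraph $H$ of the Claim, by a rule that depends only on $C$. By (2), the container lemma applies with $b=\lceil v(H)/(DL)\rceil$ and $\rho=\Omega(v(H))$. Note that $v(H)\ge D^2\ge DL$.

The edges of $\sigma$ in $R$ form an independent set of $H$. Take the corresponding $T$, and delete from $C$ the edges of $R$ outside $f(T)$. This removes $x=\Omega(v(H))$ edges, none of them in $\sigma$. With $|C|$ denoting the size before deletion,
$$|T|+1=O\!\left(\frac{x}{DL}\right)=O\!\left(\frac{N\log N}{L}\cdot\frac{x}{|C|}\right).$$

The product of the factors $1-x/|C|$ over all rounds is at least $N^{-2}$, so the ratios $x/|C|$ sum to $O(\log N)$. The sequence of sets $T$, with separators, is therefore a string of $O(N\log^2N/L)$ symbols from an alphabet of size at most $N^2+1$. There are $2^{o(N)}$ such strings, and the string determines the final set $C$.

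Finally, the number of perfect matchings in $C$ is at most the product of the degrees on one side. This is at most $(|C|/N)^N\le N^{(1/m+\eta)N}$. Since $\eta$ was arbitrary, the lemma follows. ∎
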